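# Strong convergence from all starting points in the multiple-sets split equality problem: bounded strings do not matter, the step ratio does

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anh and Ha gave a weakly convergent string-averaging scheme for the multiple-sets split equality problem (MSSEP). On each consistent problem, we bound the error of one such scheme from below in terms of the error of any other. The strings may change at every iteration, provided that their lengths are bounded and that the weights and step parameters do not degenerate. It follows that either all these schemes converge strongly from every starting point or none does. They also have the same worst-case polynomial rates on balls centred at solutions. In particular, for finitely many closed convex sets with a common point, cyclic projections in a given order converge strongly from every point if and only if simultaneous projections do.

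We then multiply the step in the second variable by a constant $\theta>0$. For problems in separable Hilbert spaces, the sets of values of $\theta$ that give strong convergence from every starting point are exactly the $G_\delta$ subsets of $(0,\infty)$.

Key words: Hilbert space · String averaging · Strong convergence · Lower bound.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear mappings $A:H_1\to H_3$ and $B:H_2\to H_3$, and closed convex sets $C_1,\dots,C_N\subseteq H_1$ and $Q_1,\dots,Q_M\subseteq H_2$. The MSSEP asks for $z=[x,y]\in H:=H_1\times H_2$ with

$$x\in\bigcap_i C_i,\qquad y\in\bigcap_j Q_j,\qquad Ax=By. \tag{1.1}$$

We always assume that its solution set $\Gamma$ is nonempty. Put $Gz=Ax-By$ and $f(z)=\|Gz\|^2/2$.

Anh and Ha [1] studied the iteration

$$x^{k+1}=\mathcal P_1(x^k-\gamma_kA^*Gz^k),\qquad y^{k+1}=\mathcal P_2(y^k+\gamma_kB^*Gz^k). \tag{1.2}$$

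Here $\mathcal P_1$ and $\mathcal P_2$ are string-averaging mappings in the sense of Censor, Elfving and Herman [2], that is, convex combinations of products of projections. Their step is given by the *damped rule*

$$\gamma_k=\frac{\rho_kf(z^k)}{a_k+\varepsilon_k},\qquad a_k=\|G^*Gz^k\|^2. \tag{1.3}$$

For $N=M=1$, constant steps had been used by Byrne and Moudafi [3], and (1.3) with $\varepsilon_k=0$ by Dong, He and Zhao [4]. The convergence obtained in [1] for (1.2) is weak, and a steepest-descent step is added there to make it strong. Several choices of strings are also compared numerically. This raises a question: can better strings give strong convergence, or a better order of convergence, at least on some problems?

Hundal [5] showed that alternating projections need not converge strongly. Bauschke, Matoušková and Reich [6] derived from his example the same failure for averaged projections and for the proximal point method. Recent examples treat the Douglas–Rachford algorithm [7] and FISTA [8], which are not of the form (1.2). All these results concern specially constructed sets.

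In the positive direction, bounded regularity gives strong convergence for many projection methods at once [9], and Hölder regularity gives common upper bounds on their rates [10]. Such conditions are only sufficient. For instance, cyclic projections onto subspaces converge strongly without regularity [11]. To our knowledge, it was not known whether strong convergence from every starting point can depend on the order of three convex sets, or can hold for alternating but not for averaged projections onto two.

We prove the following results, under the parameter bounds of Definition 2.1.

- On every problem, strong convergence from all starting points is independent of the strings, the weights, $\rho_k$ and $\varepsilon_k$. So are the worst limiting error and the worst-case polynomial order on each ball centred at a solution (Theorems 3.1 and 3.2). No regularity is assumed.
- The same holds for the relaxed scheme of [1], if each constraint function is negative somewhere and has subgradients bounded on bounded sets (Theorem 4.1).
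- Strong convergence does depend on the ratio of the two steps in (1.2), and in separable spaces we characterize the possible sets of good ratios (Theorem 5.2). In one example equal steps fail, while every other ratio gives strong convergence from every starting point.

The idea of restarting one process from a late point of another comes from Passty [12] and Güler [13]; see the survey [14]. It is used there to compare a flow with discretizations of the same operator. Our mappings are different from each other, and we synchronize their sequences by comparing residuals.

Section 2 contains definitions and two elementary lemmas. Sections 3 and 4 give the lower bound for the exact and relaxed schemes. Section 5 treats unequal steps. Section 6 gives examples, which also show why the main assumptions are needed.

## 2. Preliminaries

We write $d(u,E)$ for the distance from $u$ to $E$, and $P_E$ for the metric projection. Put

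$$D(z)=d(z,\Gamma),\qquad d_1(x)=\max_i d(x,C_i),\qquad d_2(y)=\max_j d(y,Q_j).$$

A *string* is a nonempty finite sequence of indices, possibly with repetitions. Thus $\mathcal P_1=\sum_t\beta_tT_t$, where $T_t$ is the product of the projections along the string $t$, and the weights $\beta_t\ge0$ have sum one. The mapping $\mathcal P_2$ is formed in the same way.

**Definition 2.1** Let $\sigma\in(0,1)$. A sequence satisfying (1.2) is *$\sigma$-admissible* if, at every iteration:

(i) every string has length at most $1/\sigma$;

(ii) in each family, the strings containing any given index have total weight at least $\sigma$;

(iii) $\gamma_k$ is given by (1.3), with $\sigma\le\rho_k\le4-\sigma$ and $\sigma\le\varepsilon_k\le1/\sigma$.

When $G\ne0$, we also consider the *classical rule*, in which (iii) is replaced by $\sigma\le\gamma_k\|G\|^2\le2-\sigma$.

A *scheme* assigns a $\sigma$-admissible sequence to every starting point, with $\sigma$ and the rule (damped or classical) fixed.

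As in dynamic string averaging [15], the strings and weights may vary with $k$. They may also depend on the problem and on the iterates. The fixed strings of [1] are covered whenever $\inf_k\rho_k(4-\rho_k)>0$. Every tail of a $\sigma$-admissible sequence is $\sigma$-admissible.

**Lemma 2.1** *For a nonempty closed convex set $E$ and arbitrary points $u,p$,*

$$\|P_Eu-p\|^2\le\|u-p\|^2-\tfrac12d(u,E)^2+2d(p,E)^2. \tag{2.1}$$

*Proof.* We have
$$\|P_Eu-p\|^2=\|u-p\|^2-d(u,E)^2+2\langle u-P_Eu,\,p-P_Eu\rangle.$$
The inner product is at most $\langle u-P_Eu,p-P_Ep\rangle\le d(u,E)d(p,E)$. Now use $2ab\le a^2/2+2b^2$. □

**Lemma 2.2** (see [9]) *Suppose that $\|z^{k+1}-z\|\le\|z^k-z\|$ for all $k$ and all $z\in\Gamma$. Then $D(z^k)$ is nonincreasing, and $\{z^k\}$ converges strongly to a point of $\Gamma$ if and only if $D(z^k)\to0$.*

**Definition 2.2** Let $\Omega\subseteq H$ satisfy $P_\Gamma(\Omega)\subseteq\Omega$. Let $\Phi:\Omega\to[0,\infty)$ vanish on $\Gamma\cap\Omega$, and let $\Lambda\ge1$. A pair $(z,z^+)$ of points of $\Omega$ is a *$\Lambda$-step for $\Phi$, of weight $h\ge0$*, if

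$$\|z^+-\zeta\|^2\le\|z-\zeta\|^2+h\bigl(\Lambda\Phi(\zeta)-\Phi(z)\bigr)\qquad\forall\zeta\in\Omega. \tag{2.2}$$

The comparison point $\zeta$ need not be a solution. Estimates with an arbitrary comparison point are familiar from incremental subgradient methods [16]. Inequality (2.2) remains true if $h$ is decreased and $h\Lambda$ is increased. Taking $\zeta=P_\Gamma z$ gives

$$h\Phi(z)\le D(z)^2-D(z^+)^2. \tag{2.3}$$

## 3. A lower bound for string-averaging schemes for the MSSEP

In this section, $\Omega$ is a closed ball of radius $R$ centred at a point of $\Gamma$. Put

$$\Phi_s(z)=d_1(x)^2+d_2(y)^2+f(z)^s,$$

where $s=2$ for the damped rule and $s=1$ for the classical rule. The zero set of $\Phi_s$ is $\Gamma$.

**Lemma 3.1** *There are $h>0$ and $\Lambda\ge1$, depending only on $\sigma$, $\|G\|$ and $R$, with the following property. Every $\sigma$-admissible sequence starting in $\Omega$ is Fejér monotone with respect to $\Gamma$ and consists of $\Lambda$-steps for $\Phi_s$ of weight $h$.*

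*Proof.* Let $z=z^k\in\Omega$ and $\bar z=[u,v]=z-\gamma_kG^*Gz$. We have $a_k\le2\|G\|^2f(z)\le\|G\|^4R^2$. Hence, under either rule,

$$\gamma_ka_k\le(4-\sigma)f(z),\qquad \gamma_k=\kappa_kf(z)^{s-1},\qquad 0<\kappa_-\le\kappa_k\le\kappa_+,$$

where $\kappa_\pm$ depend only on $\sigma,\|G\|,R$. For any $\zeta=[p,q]\in H$,

$$\begin{aligned}\|\bar z-\zeta\|^2-\|z-\zeta\|^2&=-4\gamma_kf(z)+2\gamma_k\langle Gz,G\zeta\rangle+\gamma_k^2a_k\\&\le\gamma_k\bigl(4\sqrt{f(z)f(\zeta)}-\sigma f(z)\bigr)\\&\le\frac{\sigma\gamma_k}{2}\Bigl(\frac{16}{\sigma^2}f(\zeta)-f(z)\Bigr).\end{aligned} \tag{3.1}$$

When $s=2$, we also use $a(b-a)\le(b^2-a^2)/2$. In both cases there are $b_1,b_2>0$, depending only on $\sigma$ and $\kappa_\pm$, such that

$$\|\bar z-\zeta\|^2\le\|z-\zeta\|^2-b_1f(z)^s+b_2f(\zeta)^s. \tag{3.2}$$

Let $E_t$ be the sum of the squared displacements along the string $t$, started at $u$. By Lemma 2.1,

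$$\|T_tu-p\|^2\le\|u-p\|^2-\tfrac12E_t+\tfrac2\sigma d_1(p)^2.$$

If $t$ contains $i$, then one of its intermediate points lies in $C_i$. The Cauchy–Schwarz inequality gives $d(u,C_i)^2\le E_t/\sigma$. Choosing $i$ with $d(u,C_i)=d_1(u)$, we obtain

$$\|\mathcal P_1u-p\|^2\le\sum_t\beta_t\|T_tu-p\|^2\le\|u-p\|^2-\tfrac{\sigma^2}2d_1(u)^2+\tfrac2\sigma d_1(p)^2. \tag{3.3}$$

The same estimate holds for $\mathcal P_2$, $v$, $q$ and $d_2$. Finally, $\|\bar z-z\|^2=\gamma_k^2a_k\le4\kappa_+f(z)^s$, so

$$\Phi_s(z)\le2d_1(u)^2+2d_2(v)^2+(1+8\kappa_+)f(z)^s. \tag{3.4}$$

Adding (3.2) and the two versions of (3.3), and using (3.4), we get (2.2) for all $\zeta\in H$. Taking $\zeta\in\Gamma$ gives Fejér monotonicity. In particular $z^{k+1}\in\Omega$, and induction completes the proof. □

By (2.3), $\Phi_s(z^k)\to0$. Thus an admissible sequence converges strongly if and only if $D(z^k)\to0$.

The next theorem says that, as long as one sequence makes little progress, no other sequence with the same starting point makes much.

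**Theorem 3.1** *Let $\{z^k\}$ and $\{w^k\}$ be $\sigma$-admissible sequences starting in $\Omega$, both with the damped rule or both with the classical rule. Then, for every $l\ge1$,*

$$D(w^l)\ge D(z^{l+1})-\Bigl(\|w^1-z^1\|^2+K\bigl(D(z^1)^2-D(z^{l+1})^2\bigr)\Bigr)^{1/2}, \tag{3.5}$$

*where $K=2\Lambda^2$ depends only on $\sigma$, $\|G\|$ and $R$.*

*Proof.* Write $\Phi=\Phi_s$. We match each $w^l$ with a point $z^{k(l)}$, starting from $k(1)=1$. Suppose that $k=k(l)$ is known.

*Case 1:* $\Phi(w^l)\ge\Lambda\Phi(z^k)$. Put $k(l+1)=k$. Inequality (2.2) for $(w^l,w^{l+1})$, with $\zeta=z^k$, gives
$$\|w^{l+1}-z^k\|\le\|w^l-z^k\|.$$

*Case 2:* $\Phi(w^l)<\Lambda\Phi(z^k)$. Put $k(l+1)=k+1$. Apply (2.2) to $(z^k,z^{k+1})$ with $\zeta=w^l$, and then to $(w^l,w^{l+1})$ with $\zeta=z^{k+1}$. This gives
$$\|w^{l+1}-z^{k+1}\|^2\le\|w^l-z^k\|^2+h\Lambda^2\Phi(z^k)+h\Lambda\Phi(z^{k+1}).$$

Case 2 occurs at most once for each value of $k$, and $k(l)\le l$. Hence, by (2.3),

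$$\begin{aligned}\|w^l-z^{k(l)}\|^2&\le\|w^1-z^1\|^2+2\Lambda^2\sum_{k=1}^lh\Phi(z^k)\\&\le\|w^1-z^1\|^2+K\bigl(D(z^1)^2-D(z^{l+1})^2\bigr).\end{aligned}$$

Since $D$ is 1-Lipschitz and $D(z^{k(l)})\ge D(z^{l+1})$, inequality (3.5) follows. □

For a scheme $\mathcal S$, define

$$e_k(\mathcal S)=\sup_{z^1\in\Omega}D(z^k),\qquad e_\infty(\mathcal S)=\sup_{z^1\in\Omega}\ \lim_{k\to\infty}D(z^k).$$

**Theorem 3.2** *Fix a problem* (1.1) *and one of the two step rules. Let $\mathcal S$ and $\mathcal S'$ be any two schemes with that rule.*

(i) *We have $e_\infty(\mathcal S)=e_\infty(\mathcal S')$. In particular, $\mathcal S$ converges strongly from every point of $H$ if and only if $\mathcal S'$ does.*

(ii) *For every $\alpha>0$, $e_k(\mathcal S)=O(k^{-\alpha})$ if and only if $e_k(\mathcal S')=O(k^{-\alpha})$.*

(iii) *Suppose that some $\sigma$-admissible sequence does not converge strongly, and let $\epsilon\in(0,1)$. Then there is a nonempty open set $W\subseteq H\setminus\Gamma$ such that every $\sigma$-admissible sequence starting in $W$ satisfies*
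$$D(w^k)\ge(1-\epsilon)D(w^1)\qquad\forall k\ge1.$$

*Proof.* In (i) and (ii), choose a value of $\sigma$ that works for both schemes. Let $\{z^k\}$ be generated by $\mathcal S'$ from a point of $\Omega$. Put $D_k=D(z^k)$ and $\delta=\lim D_k$.

(i) Let $\{w^l\}$ be generated by $\mathcal S$ from $z^n$. Applying (3.5) to the tail that begins at $z^n$, we get
$$e_\infty(\mathcal S)\ge\lim_lD(w^l)\ge\delta-\sqrt{K(D_n^2-\delta^2)}.$$
Letting $n\to\infty$ gives $e_\infty(\mathcal S)\ge\delta$. Take the supremum over $z^1$ and exchange the schemes. The last assertion follows because $R$ is arbitrary.

(ii) Write $e_l=e_l(\mathcal S)$ and suppose that $e_l=O(l^{-\alpha})$. The same application of (3.5) gives
$$D_{n+l}^2\le2e_l^2+2K(D_n^2-D_{n+l}^2).$$
With $r=2K/(2K+1)$, this reads $D_{n+l}^2\le rD_n^2+2(1-r)e_l^2$. By iteration,
$$D_{n+ml}^2\le r^mD_n^2+2e_l^2\qquad(m\ge1).$$
Fix $m$ with $r^m\le4^{-\alpha}/2$, and take $l=2^j$ and $n=m2^j$. The numbers $\Delta_j=4^{\alpha j}D_{m2^j}^2$ then satisfy $\Delta_{j+1}\le\Delta_j/2+O(1)$ and $\Delta_0\le R^2$, uniformly in $z^1$. They are therefore uniformly bounded. Since $D_k$ is nonincreasing, $e_k(\mathcal S')=O(k^{-\alpha})$. The converse is symmetric.

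(iii) Let $\{z^k\}$ be the given sequence, so that $\delta=\lim D(z^k)>0$. Choose $\Omega$ to contain the unit ball around every $z^k$. If $\|w^1-z^n\|<\tau\le1$, then (3.5) gives
$$\inf_kD(w^k)\ge\delta-\sqrt{\tau^2+K(D(z^n)^2-\delta^2)},\qquad D(w^1)\le D(z^n)+\tau.$$
Both right-hand sides tend to $\delta$ as $n\to\infty$ and $\tau\to0$. So we may take for $W$ a small ball around a late iterate. □

We say that a problem has *property* (S) if one scheme with the damped rule, and hence every such scheme, converges strongly from all starting points.

**Remarks.**

1. With $A=B=0$ and $Q_j=H_2$, Theorem 3.2 applies to the convex feasibility problem. Cyclic projections in any order, almost cyclic projections and simultaneous projections with any fixed positive weights are then equivalent in the sense of (i) and (ii). Projection onto a farthest set is equivalent to them as well. Indeed, by (2.1) it is a 4-step for $d_1^2$ of weight $1/2$, and the proofs use nothing else.

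2. Randomization does not avoid the lower bound. Suppose that $w^{l+1}$ is obtained by drawing one string from each family, with probabilities equal to the weights, instead of averaging. This includes independent uniform choices of single sets. The iterates stay in $\Omega$, and the middle term of (3.3) shows that (2.2) holds in conditional expectation. For a deterministic sequence $\{z^k\}$, the index $k(l+1)$ is known before the draw. Taking expectations in the proof and using Jensen's inequality gives (3.5) with $\mathbb E\,D(w^l)$ on the left.

## 4. A lower bound for the relaxed scheme for the MSSEP

Suppose that $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$. At iteration $k$, the relaxed scheme of [1] replaces $C_i$ by

$$C_i^k=\{x:\ c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\qquad \xi_i^k\in\partial c_i(x^k),$$

and treats $Q_j$ in the same way. We use the following assumption.

(a) Each function $c_i$ and $q_j$ is continuous and convex, has subgradients bounded on bounded sets, and takes a negative value somewhere.

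No common strictly feasible point is required.

**Theorem 4.1** *Under assumption* (a), *Theorems 3.1 and 3.2 remain true when any of the sequences or schemes involved is relaxed. The constant $K$ may then also depend on $\Omega$ and on the functions $c_i,q_j$. In particular, a relaxed scheme with the damped rule converges strongly from every starting point if and only if the problem has property* (S).

*Proof.* It suffices to extend Lemma 3.1. Put $d_1^k(x)=\max_id(x,C_i^k)$. Since $C_i\subseteq C_i^k$, inequality (3.3) holds with $d_1^k(u)$ in place of $d_1(u)$ and with its last term unchanged.

Choose $\hat x_i$ with $c_i(\hat x_i)<0$. If $c_i(x^k)>0$, convexity gives
$$x^k+\frac{c_i(x^k)}{c_i(x^k)-c_i(\hat x_i)}(\hat x_i-x^k)\in C_i.$$
Also $c_i(x^k)=\|\xi_i^k\|\,d(x^k,C_i^k)$. Therefore
$$d(x^k,C_i)\le\frac{\|x^k-\hat x_i\|\,\|\xi_i^k\|}{|c_i(\hat x_i)|}\,d(x^k,C_i^k).$$
This inequality is trivial when $c_i(x^k)\le0$. Hence there is a constant $\mu$ such that, whenever $z^k\in\Omega$,
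$$d_1(x^k)\le\mu\, d_1^k(x^k)\le\mu\bigl(d_1^k(u)+\|u-x^k\|\bigr).$$
The second family is treated in the same way. Thus (3.4) holds, up to a constant factor, with $d_1^k(u)$ and $d_2^k(v)$ on the right. The rest of the proof of Lemma 3.1 is unchanged. □

## 5. Schemes with two step sizes for the MSSEP

For $\theta>0$, consider

$$x^{k+1}=\mathcal P_1(x^k-\gamma_kA^*Gz^k),\qquad y^{k+1}=\mathcal P_2(y^k+\theta\gamma_kB^*Gz^k), \tag{5.1}$$

where $\gamma_k$ is given by (1.3) with $a_k=\|A^*Gz^k\|^2+\theta\|B^*Gz^k\|^2$. In the variable $y/\sqrt\theta$, this is exactly (1.2)–(1.3) for the problem with data $A$, $\sqrt\theta B$, $C_i$, $Q_j/\sqrt\theta$.

Let $\Theta$ be the set of those $\theta$ for which this rescaled problem has property (S). By Theorem 3.2, $\Theta$ depends only on the problem.

We first need a version of Theorem 3.1 that allows unequal weights and small errors. In the setting of Definition 2.2, let $\eta(z)$ be the sum of $\|z^{k+1}-z^k\|$ over those $k$ for which $(z^k,z^{k+1})$ is not a $\Lambda$-step of any weight.

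**Lemma 5.1** *Let $\{z^k\}$ and $\{w^l\}$ be sequences in $\Omega$. Suppose that $D(z^k)$ is nonincreasing with limit $\delta$, and that $\liminf\Phi(z^k)=0$. Then, for every $l$,*

$$D(w^l)\ge\delta-\|w^1-z^1\|-\Lambda\sqrt{D(z^1)^2-\delta^2}-\eta(z)-\eta(w). \tag{5.2}$$

*In particular, if $\delta>0$ and $\eta(z)<\infty$, then for large $n$ every sequence of $\Lambda$-steps starting at $z^n$ stays at distance at least $\delta/2$ from $\Gamma$.*

*Proof.* We move through pairs $(k,l)$, starting from $(1,1)$. If $0<\Phi(w^l)<\Lambda\Phi(z^k)$, we increase $k$ by one. Otherwise we increase $l$ by one. Since $\liminf\Phi(z^k)=0$, every $l$ is reached. Put
$$V(k,l)=\Bigl(\|w^l-z^k\|^2+\Lambda^2\bigl(D(z^k)^2-\delta^2\bigr)\Bigr)^{1/2}.$$

Suppose that $k$ increases along a $\Lambda$-step of weight $h$. By (2.2) and (2.3), $\|w^l-z^k\|^2$ grows by at most
$$h\Lambda^2\Phi(z^k)\le\Lambda^2\bigl(D(z^k)^2-D(z^{k+1})^2\bigr).$$
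So $V$ does not increase.

Suppose that $l$ increases along a $\Lambda$-step. If $\Phi(w^l)\ge\Lambda\Phi(z^k)$, then $V$ does not increase, by (2.2). If $\Phi(w^l)=0$, then (2.2) with $\zeta=w^l$ gives $w^{l+1}=w^l$.

Any other move increases $V$ by at most its length. Hence $V(k,l)\le V(1,1)+\eta(z)+\eta(w)$ at every visited pair. Since $D(w^l)\ge\delta-V(k,l)$, we obtain (5.2). The last assertion follows by applying (5.2) to a tail of $\{z^k\}$. □

**Theorem 5.1** *Let $N=M=1$. Consider step rules for* (1.2) *that satisfy, for some $\sigma\in(0,1)$ and along every generated sequence,*
$$\gamma_k\ge0,\qquad\gamma_ka_k\le(4-\sigma)f(z^k),\qquad\liminf f(z^k)=0.$$
*If one such rule gives strong convergence from every starting point, then all do. The damped and classical rules are among them.*

*Proof.* Take $\Omega=C_1\times Q_1$ and $\Phi=f$. All iterates after the first lie in $\Omega$. By (3.1) and the nonexpansivity of $P_\Omega$, every iteration from a point of $\Omega$ is a $(16/\sigma^2)$-step. Apply the last assertion of Lemma 5.1 and Lemma 2.2. The damped and classical rules satisfy the hypotheses by Lemma 3.1 and its proof. □

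We now construct the example. It uses a known device: many projections through small angles turn a vector with almost no loss of norm [5, 17]. We arrange that the final direction depends on the inner product, and then test that direction with one more half-space.

Let $F$ be a relatively closed subset of $(0,1)$. Write $(0,1)\setminus F$ as a union of open intervals $I_1,I_2,\dots$ with endpoints in $(0,1)$, listing each interval infinitely often. The function
$$\chi(\nu)=\sqrt{1+1/\nu}$$
is positive, decreasing and strictly convex, since $\chi'(\nu)=-1/(2\sqrt{\nu^4+\nu^3})$. Its secant over $I_n$ therefore has the form $\alpha_n-\alpha_n'\nu$ with $\alpha_n,\alpha_n'>0$, and

$$\alpha_n-\alpha_n'\nu>\chi(\nu)\iff\nu\in I_n. \tag{5.3}$$

Let $U=\ell_2$, with coordinate functionals named $X_n,X_n',Y_n,Y_n'$ for $n\ge1$. Let $\mathbf e_n$ be the unit vector of the coordinate $X_n$. If $p$ is a coordinate and $g$ is the sum of one or two other coordinates, the *transfer* $p\to g$ of order $m$ is the list of linear forms
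$$\tfrac im(p+g)-g,\qquad i=1,\dots,m.$$
*Stage $n$* is the following list of forms, with all transfers of order $2^n$:

1. $-X_n,\ -X_n',\ -Y_n,\ -Y_n',\ -X_{n+1}$;
2. the transfer $X_n\to X_{n+1}+Y_n$;
3. the transfer $Y_n\to X_n'+Y_n'$;
4. the *test* $\alpha_nX_n'-\alpha_n'Y_n'-X_{n+1}$, omitted if $F=(0,1)$;
5. the transfer $X_n'\to X_{n+1}$;
6. the transfer $Y_n'\to X_{n+1}$.

Concatenate the stages and normalize each form to have norm one. This gives a sequence $L_1,L_2,\dots$. Let $j_n\ge n$ be the first index of stage $n$.

For $\nu\in(0,1)$, put
$$|u|_\nu^2=\sum_n\Bigl(X_n(u)^2+X_n'(u)^2+\nu^{-1}\bigl(Y_n(u)^2+Y_n'(u)^2\bigr)\Bigr),$$
so that $\|u\|\le|u|_\nu\le\nu^{-1/2}\|u\|$. Let $\Pi_j$ be the projection onto $\{L_j\le0\}$ in this norm. For $c\ge0$, the *sweep from $c\mathbf e_n$* is the sequence obtained by applying $\Pi_{j_n},\Pi_{j_n+1},\dots$ in turn.

**Lemma 5.2**

(i) *In a sweep, the point to which $\Pi_j$ is applied satisfies $L_i\le0$ for all $i<j$.*

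(ii) *If $\nu\in F$ and $n$ is large, the sweep from $\mathbf e_n$ is bounded away from zero.*

(iii) *If $\nu\notin F$, every sweep converges strongly to zero.*

*Proof.* (i) Every form in items 2–6 is a positive multiple of a form $p-\tilde g$, where $p$ is a coordinate and $\tilde g$ is a nonnegative combination of other coordinates. A nontrivial projection decreases $p$, increases the coordinates present in $\tilde g$, and ends with $p=\tilde g$. So all coordinates stay nonnegative, and item 1 is always satisfied.

For a nonnegative vector, each inequality of a transfer implies the preceding ones. At the end of the transfer $p=0$, and no later form involves $p$. Its inequalities therefore remain true. The test inequality is preserved during item 5, and afterwards it holds because $X_n'=0$. The inequalities of stages before the starting one hold because the coordinates with positive coefficients vanish. This proves (i). It also shows that stage $n$ sends $c\mathbf e_n$ to a nonnegative multiple of $\mathbf e_{n+1}$.

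(ii) and (iii) Consider a transfer of order $m$, and let $\tilde u$ be the part of the current vector on the coordinates involved. Before each projection, the unnormalized form has value at most $(p+g)(\tilde u)/m\le\sqrt3\,\|\tilde u\|/m$. Its norm is at least $1/\sqrt2$. So the squared displacement in $|\cdot|_\nu$ is at most $6|\tilde u|_\nu^2/(\nu m^2)$. By the Pythagorean theorem, the whole transfer multiplies $|\tilde u|_\nu^2$ by a factor in

$$[\,1-6/(\nu m),\ 1\,]. \tag{5.4}$$

After item 2 we have $(X_{n+1},Y_n)=\lambda(1,\nu)$ for some $\lambda\ge0$, because $(1,\nu)$ is the gradient of $X_{n+1}+Y_n$ in the norm $|\cdot|_\nu$. Similarly, after item 3 we have $(X_n',Y_n')=\lambda'(1,\nu)$. By (5.4),
$$\lambda'^2(1+\nu)=\tau_n\lambda^2\nu,\qquad \max\{0,\,1-6/(\nu2^n)\}\le\tau_n\le1.$$
The value of the test at this point is therefore

$$\lambda\Bigl(\sqrt{\tau_n}\ \frac{\alpha_n-\alpha_n'\nu}{\chi(\nu)}-1\Bigr). \tag{5.5}$$

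If $\nu\in F$, then (5.5) is nonpositive by (5.3), so no test moves the point. By (5.4), the sweep from $\mathbf e_n$ loses at most $\sum_{i\ge n}24/(\nu2^i)$ in squared norm. This proves (ii).

If $\nu\notin F$, some fixed interval containing $\nu$ equals $I_n$ for infinitely many $n$. For all large such $n$, the value (5.5) is at least a fixed positive multiple of $\lambda$, while the current vector has norm at most $\sqrt2\lambda$. Each of these tests removes a fixed fraction of the squared norm. This proves (iii). □

**Theorem 5.2** *If $H_1$ and $H_2$ are separable, then $\Theta$ is a $G_\delta$ subset of $(0,\infty)$. Conversely, every $G_\delta$ subset of $(0,\infty)$ is the set $\Theta$ of some problem in separable spaces. One may take $N=M=1$, $C_1$ a closed convex cone, $Q_1=H_2$, $\|A\|=\|B\|=1$ and $\Gamma=\{0\}$.*

*Proof.* *Step 1: $\Theta$ is a $G_\delta$ set.* Fix strings and weights, and take $\rho_k=2$ and $\varepsilon_k=1$. Let $z^k(\theta,z)$ be the sequence (5.1) starting at $z$. Let $D_\theta$ be the distance to $\Gamma$ in the norm $(\|x\|^2+\|y\|^2/\theta)^{1/2}$. Then $D_\theta(z^k(\theta,z))$ is continuous in $\theta$ and nonincreasing in $k$. Hence
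$$\Theta_z=\{\theta:\ \inf_kD_\theta(z^k(\theta,z))=0\}$$
is a $G_\delta$ set. If $\theta\notin\Theta$, Theorem 3.2(iii) gives a nonempty open set of points $z$ with $\theta\notin\Theta_z$. Thus $\Theta$ is the intersection of the sets $\Theta_z$ over a countable dense subset of $H$.

*Step 2: a problem associated with $F$.* Define
$$\varphi(u)=\sup_j\ 2^{-j^2}\max\{L_j(u),0\}.$$
This function is sublinear and 1-Lipschitz. Every coordinate occurs with both signs among the $L_j$, so $\varphi$ vanishes only at zero. Put $Yu=(Y_n(u),Y_n'(u))_{n\ge1}$, and take

$$H_1=U\times\mathbb R,\qquad H_2=\ell_2,\qquad H_3=\ell_2\times\mathbb R,$$
$$C_1=\{(u,t):t\ge\varphi(u)\},\qquad Q_1=H_2,\qquad A(u,t)=(Yu,t),\qquad By=(y,0).$$

Then $\Gamma=\{0\}$. We claim that

$$\theta\notin\Theta\iff\nu:=\frac{\theta}{1+\theta}\in F. \tag{5.6}$$

Fix $\theta$ and work with the rescaled problem, for which $G(u,t,y)=(Yu-\sqrt\theta y,t)$. Here $GG^*=\operatorname{diag}(1+\theta,1)$. By Theorem 5.1, we may use the classical step $\gamma_k=1/(1+\theta)$. Below, $\Omega$ is a ball centred at zero, $\Phi=\Phi_1$, and $\Lambda\ge64$ is large enough for Lemma 3.1.

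We identify $u\in U$ with $(u,0,Yu/\sqrt\theta)$. This is an isometry from $(U,|\cdot|_\nu)$ onto $Z=\ker G$. For $u\in Z$ we have $\Phi_1(u)\le\varphi(u)^2$. For any $\zeta=(u,t,y)\in H$,
$$\|\zeta-P_Z\zeta\|\le\|G\zeta\|,\qquad \varphi(u)\le|t|+\sqrt2\,d((u,t),C_1).$$
It follows that $\varphi(P_Z\zeta)\le2\|G\zeta\|+\sqrt2\,d((u,t),C_1)$, and so $\varphi(P_Z\zeta)^2\le16\Phi_1(\zeta)$.

Suppose that $u\in Z$ and $\varphi(u)=2^{-j^2}L_j(u)>0$. Let $\mu$ be the norm of $2^{-j^2}L_j$ as a functional on $Z$. Applying Lemma 2.1 in $Z$, with comparison point $P_Z\zeta$, gives, in the norm of $H$,

$$\|\Pi_ju-\zeta\|^2-\|u-\zeta\|^2\le\frac{4\varphi(P_Z\zeta)^2-\varphi(u)^2}{2\mu^2}\le\frac{64\Phi_1(\zeta)-\Phi_1(u)}{2\mu^2}. \tag{5.7}$$

Thus $(u,\Pi_ju)$ is a $\Lambda$-step.

Now let $u$ be the point of the sweep from $c\mathbf e_n$ to which $\Pi_j$ is applied. By Lemma 5.2(i), $\varphi(u)\le2^{-j^2}c$, so $\Phi_1$ tends to zero along the sweep. If $L_j(u)>4^{-j}c$, the supremum defining $\varphi(u)$ is attained at $j$, and (5.7) applies. Otherwise the displacement is at most $\nu^{-1/2}4^{-j}c$. Hence

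$$\eta(\text{sweep from }c\mathbf e_n)\le2\nu^{-1/2}4^{-n}c. \tag{5.8}$$

*Step 3: the case $\nu\in F$.* By Lemma 5.2(ii), some sweep stays away from $\Gamma$. Its norms are nonincreasing. By (5.8) and Lemma 5.1, the classical scheme started at a late point of this sweep also stays away from $\Gamma$. Thus $\theta\notin\Theta$.

*Step 4: the case $\nu\notin F$.* Suppose that a sequence of the classical scheme satisfies $\|z^k\|\downarrow\delta>0$. Fix the radius $R=\|z^1\|$ of $\Omega$, and then $\Lambda$. Since $Gz^k\to0$, after passing to a tail we may assume that
$$\Lambda\sqrt{\|z^1\|^2-\delta^2}<\delta/4,\qquad\|z^1-P_Zz^1\|<\delta/4.$$

For $n\ge2$, let $U_n$ be the span of the $4n-3$ coordinate vectors that occur in stages $1,\dots,n-1$. Let $w^1$ be the truncation of $P_Zz^1$ to $U_n$. Then $w^1\in\Omega$, and $\|w^1-z^1\|<\delta/4$ for large $n$.

As long as the current point $w$ satisfies $\varphi(w)>2^{-j_n^2}R$, the supremum defining $\varphi(w)$ is attained at some $j<j_n$. In that case we apply $\Pi_j$. This move stays in $U_n\cap\Omega$, and it is a $\Lambda$-step by (5.7). Its length is at least $\varphi(w)$, so it reduces $|w|_\nu^2$ by at least $(2^{-j_n^2}R)^2$. After finitely many moves we therefore reach a point $w\in U_n$ with
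$$L_j(w)\le2^{j^2-j_n^2}R\le2\cdot4^{-n}R\qquad(j<j_n).$$

These forms include $-X_n$ and both signs of every other coordinate of $U_n$. So, with $c=\max\{X_n(w),0\}\le R$,
$$|w-c\mathbf e_n|_\nu\le4\sqrt{n/\nu}\;4^{-n}R.$$
Move to $c\mathbf e_n$ and continue with the sweep from that point.

The resulting sequence $\{w^l\}$ tends to zero by Lemma 5.2(iii). By the last estimate and (5.8), $\eta(w)<\delta/4$ when $n$ is large. But then (5.2) gives $D(w^l)\ge\delta/4$ for every $l$, a contradiction. This proves (5.6).

*Step 5: an arbitrary $G_\delta$ set.* The image of its complement under $\theta\mapsto\theta/(1+\theta)$ is a union of relatively closed sets $F_1,F_2,\dots\subseteq(0,1)$. Take the Hilbert direct sum of the corresponding problems. It has all the structural properties in the statement.

For the rescaled sum, the iteration with step $1/(1+\theta)$ acts separately on the summands and does not increase the norm of any component. By dominated convergence, it converges strongly from every point if and only if it does so on each summand. Theorem 5.1 and (5.6) complete the proof. □

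## 6. Examples

**Example 6.1** Apply Theorem 5.2 with $\Theta=(0,\infty)\setminus\{1\}$. On this problem, no admissible choice of the parameters in (1.2)–(1.3) gives strong convergence from all points. Multiplying the second step by any positive constant other than one gives it. Repeating $C_1$ and $Q_1$ yields such a problem for every $N$ and $M$.

The choice $\Theta=\{1\}$ gives a problem on which only equal steps succeed. The choice $\Theta=\emptyset$ gives one on which no ratio succeeds. There is also a problem on which exactly the irrational ratios succeed. By Baire's theorem, there is none in separable spaces on which exactly the rational ratios succeed.

In the remaining examples, $A=B=0$ and $Q_j=H_2$. We use Hundal's theorem [5]: in $\ell_2$ there are a closed linear hyperplane $E$ and a closed convex cone $\mathcal K$, with $E\cap\mathcal K=\{0\}$, for which some sequence of alternating projections does not converge strongly.

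**Example 6.2** *The equivalence in Theorem 3.2(i) does not hold for a single starting point.* Let $\mathcal K^\circ$ be the polar cone of $\mathcal K$. The cone $P_E(\mathcal K^\circ)$ is dense in $E$, since its polar in $E$ is $E\cap\mathcal K=\{0\}$. The set of $v\in E$ with $\lim_k\|(P_EP_{\mathcal K})^kv\|>0$ is nonempty, and it is relatively open by nonexpansivity. So it contains $P_Ex$ for some $x\in\mathcal K^\circ$. From $x$, the string that begins with $\mathcal K$ reaches zero at once. The reversed string does not converge strongly.

**Example 6.3** *The negative-value condition in* (a) *cannot simply be omitted.* Take $N=1$ and $c_1=\max\{d(\cdot,E),d(\cdot,\mathcal K)\}$. This function is 1-Lipschitz and $C_1=\{0\}$, so the exact scheme ends in one step. From a point of $E$, the relaxed scheme produces the alternating projections onto $\mathcal K$ and $E$. It can therefore fail to converge strongly.

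**Example 6.4** *The bound on string lengths cannot simply be omitted.* By a theorem of Kopecká and Müller (see [17, Theorem 2.6]), there are three closed subspaces with intersection $\{0\}$ and a sequence of projections onto them that stays away from zero. Periodic products of projections onto subspaces always converge strongly [11]. In particular, the divergent sequence must use each subspace infinitely often. It can therefore be cut into finite strings, each containing all three indices. These strings do not give strong convergence, although the cyclic scheme converges strongly from every point.

## References

[1] Nguyen Thi Quynh Anh, Nguyen Thu Ha: Algorithmic schemes for the multiple-sets split equality problem. East-West J. Math. **23**(1), 17–32 (2021)

[2] Censor, Y., Elfving, T., Herman, G.T.: Averaging strings of sequential iterations for convex feasibility problems. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 101–113. North-Holland, Amsterdam (2001)

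[3] Byrne, C., Moudafi, A.: Extensions of the CQ algorithm for the split feasibility and split equality problems. Working paper, UAG (2013)

[4] Dong, Q.L., He, S., Zhao, J.: Solving the split equality problem without prior knowledge of operator norms. Optimization **64**, 1887–1906 (2015)

[5] Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)

[6] Bauschke, H.H., Matoušková, E., Reich, S.: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715–738 (2004)

[7] Bùi, M.N., Luo, H., Wang, X.: The Douglas–Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147 (2026)

[8] Bauschke, H.H., Tung, T.T.: FISTA converges only weakly. arXiv:2612.10287 (2026)

[9] Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)

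[10] Borwein, J.M., Li, G., Tam, M.K.: Convergence rate analysis for averaged fixed point iterations in common fixed point problems. SIAM J. Optim. **27**, 1–33 (2017)

[11] Halperin, I.: The product of projection operators. Acta Sci. Math. (Szeged) **23**, 96–99 (1962)

[12] Passty, G.B.: Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. Houston J. Math. **7**, 103–110 (1981)

[13] Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)

[14] Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)

[15] Censor, Y., Zaslavski, A.J.: Convergence and perturbation resilience of dynamic string-averaging projection methods. Comput. Optim. Appl. **54**, 65–76 (2013)

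[16] Nedić, A., Bertsekas, D.P.: Incremental subgradient methods for nondifferentiable optimization. SIAM J. Optim. **12**, 109–138 (2001)

[17] Kopecká, E., Paszkiewicz, A.: Strange products of projections. Israel J. Math. **219**, 271–286 (2017); arXiv:1508.05029
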